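\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{An elementary proof of the Mariano--Postoyan--Zaccarian finite-time stability theorems for Lur'e systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Lur'e systems $\dot x=Ax-B\psi(Cx)$ with a decentralized, piecewise continuous, sector-bounded nonlinearity. Suppose that the origin is globally asymptotically stable, that $CB$ is Lyapunov diagonally stable, and that each component of $\psi$ has a negative left limit and a positive right limit at zero. Mariano, Postoyan and Zaccarian showed that the output is then finite-time stable and obeys a local state-independent estimate, and that the state is finite-time stable exactly when $C$ is invertible. We give a short proof under the same hypotheses, with no generalized derivatives. Near the origin the output follows a slightly perturbed relay equation, along which a piecewise linear function decreases at a fixed rate. The resulting inequality gives all three conclusions.
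\end{abstract}

\section{Introduction}

A Lur'e system is a linear plant in feedback with a static, sector-bounded nonlinearity. In models of dry friction \cite{deBruin} and of neural networks with infinite-gain neurons \cite{FortiNistri}, the nonlinearity has a jump, which can bring the output to rest in finite time. Mariano, Postoyan and Zaccarian \cite{MPZ} established this for systems $\dot x=Ax-B\psi(y)$, $y=Cx$, with decentralized, piecewise continuous and possibly nonmonotone $\psi$. They assume global asymptotic stability of the origin, Lyapunov diagonal stability of $CB$, and a jump of each $\psi_i$ at zero from a negative to a positive value. Their main results \cite[Thms.~2 and 3]{MPZ} are output finite-time stability, a local estimate of $y(t)$ in terms of $y(0)$, and the equivalence of state finite-time stability with the invertibility of $C$.

The proof in \cite{MPZ} applies nonsmooth analysis to a weighted sum of primitives of the $\psi_i$. It uses Clarke's generalized gradient, a selection lemma to bound the set-valued Lie derivative, the chain rule for non-pathological functions, and class $\mathcal K_\infty$ bounds. Separate arguments then show that solutions near the origin cannot leave $\ker C$, and construct a sliding solution that never reaches the origin. Special cases are known to be easier. For the relay equation $\dot y=-D\sign(y)$ with $D$ diagonally stable, Hsu, Kaszkurewicz and Bhaya \cite{HKB} differentiate a weighted $\ell_1$ norm along solutions; see also \cite{Coutinho}, and \cite[Thm.~1]{GHN} for bounded disturbances. Forti and Nistri \cite{FortiNistri} use diagonal stability for networks with $C=I$, diagonal $A$ and monotone activations. Generalized derivatives are also avoided in \cite{Makarenkov}, in the proof of a Lyapunov theorem for Filippov systems.

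In this note, we show that the results of \cite{MPZ} need little more than the relay computation. We replace each channel with $y_i\neq0$ by the corresponding one-sided limit of $\psi_i$ at zero, and we leave each channel with $y_i=0$ untouched. The error tends to zero with the state. An asymmetric version of the weighted $\ell_1$ norm then gives, under the hypotheses above,
\[
|y(t)|\le\max\{k|y(0)|-\rho t,\,0\}
\]
for some $k,\rho>0$ and all solutions starting near the origin. Both theorems follow from this inequality in a few lines, with no invariance argument and no construction of a sliding solution. The only tool needed at the corners of the Lyapunov function is that a derivative vanishes at a minimum.

The weighted $\ell_1$ function and its differentiation almost everywhere are ideas from \cite{HKB}, and the absorption of a small disturbance is as in \cite{GHN}. Our contribution is the reduction of the general theorems to this computation, which we carry out in full. For completeness, we also reprove the asymptotic stability criterion \cite[Thm.~1]{MPZ} by elementary means.

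Sections~\ref{sec:notation} and \ref{sec:problem} fix the notation and the model. Section~\ref{sec:gas} treats asymptotic stability. The main proofs are in Section~\ref{sec:fts}, which does not depend on Section~\ref{sec:gas}. Section~\ref{sec:conclusion} concludes. Assumptions and theorems carry the same numbers as in the arXiv version of \cite{MPZ}, to which all our comparisons refer.

\section{Notation}
\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For $s\in\real$, let $s^+:=\max\{s,0\}$ and $s^-:=\max\{-s,0\}$. The one-sided limits of $f:\real\to\real$ at $s$ are $f(s-)$ and $f(s+)$. We call $f$ \emph{piecewise continuous} if these limits exist and are finite everywhere, and each bounded interval contains finitely many discontinuities. As in \cite{MPZ}, a function $\beta:[0,\infty)^2\to[0,\infty)$ is of class $\KL$ if $\beta(s,t)$ is nondecreasing in $s$, nonincreasing in $t$, and tends to zero when $s\to0$ and when $t\to\infty$.

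We use freely that a locally absolutely continuous function is differentiable almost everywhere (a.e.), is the integral of its derivative, and stays locally absolutely continuous when a locally Lipschitz map is applied to it. The following consequence is classical.

\begin{lemma}
\label{lem:zero}
Let $z$ be a locally absolutely continuous real function on an interval. At almost every $t$ with $z(t)=0$, the functions $z^+$, $z^-$ and $z$ have derivative zero.
\end{lemma}

\begin{proof}
Both $z^+$ and $z^-$ are differentiable at almost every interior point $t$. If $z(t)=0$, both have a minimum at $t$, so both derivatives vanish. Finally, $z=z^+-z^-$.
\end{proof}

\section{Problem statement}
\label{sec:problem}

Let $A\in\real^{n\times n}$, $B\in\real^{n\times p}$, $C\in\real^{p\times n}$ and $\psi(y)=(\psi_1(y_1),\dots,\psi_p(y_p))$.

\begin{assumption}
\label{ass:sector}
Each $\psi_i$ is piecewise continuous and, for some $\zeta_i\in(0,\infty]$, satisfies $\zeta_i^{-1}\psi_i(s)^2\le s\psi_i(s)$ for all $s\in\real$, where $\infty^{-1}:=0$.
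\end{assumption}

We study the Krasovskii regularization of $\dot x=Ax-B\psi(Cx)$, namely
\begin{equation}
\label{eq:sys}
\dot x=Ax-Bw,\qquad y=Cx,\qquad w\in\Psi(y):=\Psi_1(y_1)\times\dots\times\Psi_p(y_p),
\end{equation}
where $\Psi_i(s):=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\psi_i([s-\delta,s+\delta])$ and $\overline{\mathrm{co}}$ is the closed convex hull. A \emph{solution} is a locally absolutely continuous function $x$, starting at time $0$ and admitting no proper extension, that satisfies \eqref{eq:sys} at almost every $t$ for some $w(t)$. We only use $w(t)$ pointwise, so its measurability plays no role.

A differential inclusion on $\real^n$ whose right-hand side is upper semicontinuous with nonempty compact convex values has a solution from every initial state \cite[Ch.~2.1, Thm.~3]{AubinCellina}. This applies to \eqref{eq:sys}, since $\psi$ is locally bounded. A bounded solution is defined on $[0,\infty)$: it is Lipschitz, so it would have a limit at a finite endpoint and could be continued.

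The origin is \emph{globally asymptotically stable} (GAS) if all solutions are defined on $[0,\infty)$ and satisfy $|x(t)|\le\beta(|x(0)|,t)$ for a common $\beta\in\KL$.

\section{Asymptotic stability}
\label{sec:gas}

The finite-time theorems take GAS as a hypothesis. One way to verify it is the following Popov-type condition from \cite{MPZ}, in which $Z:=\diag(\zeta_1^{-1},\dots,\zeta_p^{-1})$.

\begin{assumption}
\label{ass:lmi}
For some $\Gamma=\diag(\gamma_1,\dots,\gamma_p)>0$, $P=P^\top>0$ and $\eta>0$,
\[
M:=\begin{bmatrix}
PA+A^\top P+\eta I & PB-(C+\Gamma CA)^\top\\
B^\top P-(C+\Gamma CA) & -2Z-\Gamma CB-(\Gamma CB)^\top
\end{bmatrix}\le0 .
\]
\end{assumption}

\begin{theorem}
\label{thm:gas}
Under Assumptions~\ref{ass:sector} and \ref{ass:lmi}, the origin of \eqref{eq:sys} is GAS.
\end{theorem}

We use the classical Lur'e--Postnikov function and argue along trajectories, as is done in \cite{deBruin} for $Z=0$.

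\begin{proof}
The functions $\Phi_i(s):=\int_0^s\psi_i(\sigma)\,d\sigma$ are nonnegative and locally Lipschitz. Along any solution,
\[
\tfrac{d}{dt}\Phi_i(y_i)=w_i\dot y_i\quad\text{a.e.}
\]
When $\psi_i$ is continuous at $y_i(t)$, this is the ordinary chain rule. At almost all other times $\dot y_i=0$, by Lemma~\ref{lem:zero} applied to $y_i-d$ for each of the countably many discontinuity points $d$. Both sides then vanish, because $\Phi_i$ is locally Lipschitz.

The set $\Psi_i(s)$ is the convex hull of $\psi_i(s-)$, $\psi_i(s)$ and $\psi_i(s+)$. These three numbers satisfy the convex inequality $\zeta_i^{-1}w_i^2\le sw_i$, hence so does every $w_i\in\Psi_i(s)$. Thus $V(x):=\frac12x^\top Px+\sum_i\gamma_i\Phi_i((Cx)_i)$ satisfies, a.e.,
\begin{align*}
\tfrac{d}{dt}V(x)&=(Px+C^\top\Gamma w)^\top(Ax-Bw)\\
&=\frac12\begin{bmatrix}x\\-w\end{bmatrix}^\top M\begin{bmatrix}x\\-w\end{bmatrix}
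+w^\top(Zw-y)-\frac\eta2|x|^2\le-\frac\eta2|x|^2 .
\end{align*}
Since $V(x)\ge\lambda|x|^2$ for some $\lambda>0$, solutions are bounded and defined on $[0,\infty)$.

Let $\alpha(s):=\max_{|\xi|\le s}V(\xi)$, which is nondecreasing and tends to zero with $s$. Put $s=|x(0)|$ and let $\tau$ minimize $|x|$ on $[0,t]$. Then $|x(\tau)|\le s$, and integration gives $\frac\eta2t|x(\tau)|^2\le\alpha(s)$. Therefore
\[
\lambda|x(t)|^2\le V(x(\tau))\le\alpha\Big(\min\Big\{s,\sqrt{2\alpha(s)/(\eta t)}\Big\}\Big),
\]
where the minimum is read as $s$ at $t=0$. The right-hand side is of class $\KL$ in $(s,t)$.
\end{proof}

\section{Finite-time stability}
\label{sec:fts}

\subsection{Definitions and assumptions}

The stability notions and hypotheses below are those of \cite{MPZ}.

\begin{definition}
Suppose that all solutions of \eqref{eq:sys} are defined on $[0,\infty)$. The system is
\begin{enumerate}[label=(\roman*)]
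\item \emph{output globally asymptotically stable} (oGAS) if, for some $\beta\in\KL$, all solutions satisfy $|y(t)|\le\beta(|x(0)|,t)$ for $t\ge0$;
\item \emph{state-independent output locally asymptotically stable} (SIoLAS) if, for some $r>0$ and $\beta\in\KL$, all solutions with $|x(0)|<r$ satisfy $|y(t)|\le\beta(|y(0)|,t)$ for $t\ge0$;
\item \emph{output finite-time stable} (OFTS) if it is oGAS and the output of each solution is identically zero from some time on;
\item \emph{state finite-time stable} (SFTS) if the origin is GAS and each solution is identically zero from some time on.
\end{enumerate}
\end{definition}

\begin{assumption}
\label{ass:fts}
System \eqref{eq:sys} has three properties.
\begin{enumerate}[label=(\roman*)]
\item $CB$ is Lyapunov diagonally stable: $\overline\Gamma CB+(CB)^\top\overline\Gamma>0$ for some $\overline\Gamma=\diag(\overline\gamma_1,\dots,\overline\gamma_p)>0$.
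\item Its origin is GAS.
\item $\psi_i(0-)<0<\psi_i(0+)$ for every $i$.
\end{enumerate}
\end{assumption}

\subsection{Output and state finite-time stability}

The next statement is \cite[Thm.~2]{MPZ} together with a linear estimate. We prove it in Section~\ref{sec:proof}.

\begin{theorem}
\label{thm:ofts}
Under Assumptions~\ref{ass:sector} and \ref{ass:fts}, system \eqref{eq:sys} is OFTS and SIoLAS. Moreover, there are $r,k,\rho>0$ such that every solution with $|x(0)|<r$ satisfies
\begin{equation}
\label{eq:main}
|y(t)|\le\max\{k|y(0)|-\rho t,\,0\},\qquad\forall t\ge0 .
\end{equation}
\end{theorem}

Estimate \eqref{eq:main} keeps small solutions that start in $\ker C$ inside $\ker C$. There they follow the usual linear sliding dynamics \cite{Utkin}, and this decides the behavior of the state.

\begin{theorem}
\label{thm:sfts}
Under Assumptions~\ref{ass:sector} and \ref{ass:fts}, invertibility of $C$ is necessary and sufficient for \eqref{eq:sys} to be SFTS.
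\end{theorem}

\begin{proof}
If $C$ is invertible, apply Theorem~\ref{thm:ofts} and use $x=C^{-1}y$. Suppose that it is not. By Assumption~\ref{ass:fts}(i), $CB$ is invertible, so $C$ is onto and hence $\ker C\ne\{0\}$. Take any solution with $x(0)\in\ker C$ and $0<|x(0)|<r$. By \eqref{eq:main}, $y\equiv0$, so $CAx=CBw$ a.e. Thus $\dot x=A_0x$ with $A_0:=A-B(CB)^{-1}CA$, and $x(t)=e^{A_0t}x(0)$ never vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ofts}}
\label{sec:proof}

Scale $\overline\Gamma$ so that $v^\top\overline\Gamma CBv\ge2|v|^2$ for all $v\in\real^p$. Let $a_i:=\psi_i(0+)$ and $b_i:=-\psi_i(0-)$, and let $c>0$ be the smallest of these $2p$ numbers. Define
\[
L(y):=\sum_{i=1}^p\overline\gamma_i\,(a_iy_i^++b_iy_i^-).
\]
All coefficients are positive, so $k_1|y|\le L(y)\le k_2|y|$ on $\real^p$ for some $k_1,k_2>0$.

\medskip\noindent\emph{Step 1: reduction to a relay.} Given $x$, $y=Cx$ and $w\in\Psi(y)$, put
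\[
v_i:=\begin{cases}
a_i&\text{if }y_i>0,\\
-b_i&\text{if }y_i<0,\\
w_i&\text{if }y_i=0,
\end{cases}
\qquad\qquad e:=CAx+CB(v-w).
\]
If $\psi_i$ is within $\varepsilon$ of $a_i$ on $(0,\delta)$, then so is every element of $\Psi_i(s)$ for $s\in(0,\delta)$. The same holds with $-b_i$ on $(-\delta,0)$. Hence $e\to0$ as $x\to0$, uniformly in $w\in\Psi(Cx)$. Choose $\mu>0$ such that $|\overline\Gamma e|\le c$ whenever $|x|\le\mu$. By GAS, choose $r>0$ such that solutions with $|x(0)|<r$ satisfy $|x(t)|\le\mu$ for all $t\geq 0$. Along any such solution,
\begin{equation}
\label{eq:relay}
\dot y=-CBv+e,\qquad|\overline\Gamma e|\le c\qquad\text{a.e.}
\end{equation}

\medskip\noindent\emph{Step 2: decrease of $L$.} The function $\ell(t):=L(y(t))$ is locally absolutely continuous, and
\[
\dot\ell=\sum_{i=1}^p\overline\gamma_iv_i\dot y_i=v^\top\overline\Gamma\dot y\qquad\text{a.e.}
\]
Indeed, where $y_i\ne0$ the $i$-th term of $L$ is locally linear with slope $\overline\gamma_iv_i$. At almost every time with $y_i=0$, both the derivative of that term and $\dot y_i$ vanish, by Lemma~\ref{lem:zero}. In particular, $\dot\ell=0$ at almost every time with $y=0$. When $y\ne0$ we have $|v|\ge c$, so \eqref{eq:relay} gives
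\begin{equation}
\label{eq:decrease}
\dot\ell\le-2|v|^2+c|v|\le-c^2\qquad\text{a.e. on }\{t:y(t)\ne0\}.
\end{equation}

\medskip\noindent\emph{Step 3: integration.} By Step 2, $\ell$ is nonincreasing. If $\ell(t)>0$, then $y\neq0$ throughout $[0,t]$, and \eqref{eq:decrease} yields $\ell(t)\le\ell(0)-c^2t$. Therefore
\begin{equation}
\label{eq:L}
L(y(t))\le\max\{L(y(0))-c^2t,\,0\},\qquad\forall t\ge0,
\end{equation}
which gives \eqref{eq:main} with $k:=k_2/k_1$ and $\rho:=c^2/k_1$.

The function $(s,t)\mapsto\max\{ks-\rho t,0\}$ is of class $\KL$, so the system is SIoLAS. It is oGAS by GAS and $|y|\le|C||x|$. Finally, by GAS every solution has $|x(t_0)|<r$ for some $t_0$. Applying \eqref{eq:main} to the solution $x(t_0+\cdot)$ shows that $y(t)=0$ for all $t\ge t_0+k|y(t_0)|/\rho$. Hence the system is OFTS. \qed

\begin{remark}
The proofs in this section use neither the sector condition nor continuity of $\psi_i$ away from zero. Theorems~\ref{thm:ofts} and \ref{thm:sfts} thus hold for all locally bounded $\psi_i$ that have one-sided limits at zero, provided that Assumption~\ref{ass:fts} holds. The value $\psi_i(0)$ is also unrestricted. It may lie outside $[-b_i,a_i]$, as Assumption~\ref{ass:sector} allows, and $\Psi_i(0)$ is then strictly larger than the jump interval.
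\end{remark}

\begin{example}
The constants are easy to compute for the system of \cite[Example~1]{MPZ}:
\[
A=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}1\\0\end{bmatrix},
\]
with $\psi=1$ on $(0,\infty)$, $\psi=-\frac14$ on $(-\infty,0)$ and $\psi(0)=0$. Since $x^\top\dot x=-|x|^2-x_1w\le-|x|^2$, the origin is GAS and $|x|$ is nonincreasing. Take $\overline\Gamma=2$. Then $c=\frac14$, $v=w$ and $e=-x_1-x_2$, so $r=\mu=1/(8\sqrt2)$ is admissible. By \eqref{eq:L}, a solution with $|x(0)|<r$ has $y(t)=0$ for all $t\ge32\,y(0)^++8\,y(0)^-$. From then on $\dot x_2=-x_2$, in agreement with Theorem~\ref{thm:sfts}.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have reproved the output and state finite-time stability theorems of \cite{MPZ} under their original hypotheses. Freezing the nonlinearities at their one-sided limits turns the output equation near the origin into a perturbed relay equation. One piecewise linear function and ordinary derivatives then give estimate \eqref{eq:main}, from which both theorems follow. The proof also shows that, once the origin is GAS and $CB$ is diagonally stable, finite-time convergence of the output rests only on the jumps of the nonlinearities at zero.

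\end{document}
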